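\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Cond}{\mathrm{Cond}}
\newcommand{\Sel}{\textsc{Sel}}

\title{Perfectly Secure One-Time Steganography with
$n+\log(1/\epsilon)+\log\log|\Sigma|+O(1)$ Key Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A one-time stegosystem uses a shared key to hide one message in ordinary
traffic from a computationally unbounded observer. We ask how long the key
must be when the sender can sample the channel at any history and the
receiver has no access to the channel. Let the channel have $2^b$ symbols and
min-entropy $\delta\ge1$, and put $g=b-\delta$. We give an explicit
polynomial-time stegosystem that embeds $n$ bits with \emph{perfect} security
and decoding error $\epsilon$, using a key of
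$n+\log(1/\epsilon)+\log(g+1)+O(1)$ bits. The protocol of Kiayias, Russell
and Shashidhar offers statistical security, and with later extractors its key
has $n+O(\log(nb/\epsilon))$ bits. We also prove lower bounds for
stegosystems with fixed-length stegotexts and $\epsilon\le2^{-6}$. If
$g\ge2\log\log(1/\epsilon)$, our key length is optimal up to an additive
constant, even among systems that tolerate insecurity $\epsilon$ and use
unbounded time. For every $g\ge1$, at least
$n+(1-2^{-g})\log(1/\epsilon)-4$ key bits are necessary.
\end{abstract}

\section{Introduction}

In the prisoners' problem of Simmons~\cite{Sim}, everything that Alice sends
to Bob is read by a warden, who intervenes as soon as the traffic looks
unusual. Usual traffic is described by a \emph{channel}, which assigns to each
history a distribution on the next symbol. Alice must convey a message of her
choice while appearing to follow this distribution. Cachin~\cite{Cac} treated
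the problem in information-theoretic terms, and Hopper, Langford and von
Ahn~\cite{HLA} in complexity-theoretic terms. The standard tool is rejection
sampling: Alice draws from the channel until a keyed hash of the sample equals
the bits she wants to send.

Kiayias, Raekow, Russell and Shashidhar~\cite{KRRS} introduced
\emph{one-time stegosystems}, which send a single $n$-bit message, resist
unbounded wardens, and work for every channel with min-entropy $\delta$ over
an alphabet $\Sigma=\bits^b$. The key in their preprint has at least
$(2+o(1))n$ bits.\footnote{Theorem~10 of the preprint prints the dependence on
the alphabet as $\log\log\log|\Sigma|$. The sample spaces used there give
$\log\log|\Sigma|$, in agreement with our Theorem~\ref{thm:lower}.} Kiayias,
Russell and Shashidhar~\cite{KRS} combined rejection sampling with a one-time
pad and a strong extractor, and obtained a key of $(1+o(1))n$ bits with
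insecurity and decoding error $\epsilon=2^{-n/\mathrm{polylog}\,n}$. With the
extractor of~\cite{GUV}, their protocol needs $n+O(\log(nb/\epsilon))$ key bits
for $\delta\ge1$. This is the best earlier bound that we know in the model.
Better extractors cannot bring that analysis below roughly
$n+2\log(1/\epsilon)$, because of the lower bound on seed length in~\cite{RT}.

Perfect security is known in other settings: for sources of finite
memory~\cite{RR}, for channels known to both parties~\cite{SdW}, and when the
key is an entire random function~\cite{HLA,KRRS}. The lower bounds of Dedi\'c
et al.~\cite{DIRR} concern the number of samples. Recent work on covert
communication between language models~\cite{Guo,VZ} has other aims, such as
improving the rate or dispensing with the shared key under computational
assumptions.

In this paper we give, for $\delta\ge1$, a polynomial-time one-time stegosystem
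whose stegotexts have \emph{exactly} the channel distribution, whose decoding
error is at most $\epsilon$, and whose key has
\[
 n+\log(1/\epsilon)+\log(g+1)+O(1)
\]
bits, where $g=b-\delta$ (Theorem~\ref{thm:main}). The excess of key over
message does not depend on $n$. We then show that this length is optimal up to
the additive constant when $\epsilon\le2^{-6}$ and
$g\ge2\log\log(1/\epsilon)$, among all systems with fixed-length stegotexts
(Theorem~\ref{thm:lower}). For example, $\epsilon=2^{-128}$ is covered as soon
as $g\ge14$. For smaller $g\ge1$ we prove the lower bound
$n+(1-2^{-g})\log(1/\epsilon)-4$ and leave the remaining gap open.

The construction has three ingredients.
\begin{enumerate}
\item \emph{One key bit absorbs the bias of the hash.} Every candidate
covertext gets two labels, and a secret bit tells Bob which one to read. Alice
can follow the channel exactly at the price of leaking a little about this
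bit, and she keeps exact account of the leak. A hash with inverse-polynomial
bias therefore suffices, however small $\epsilon$ is.
\item \emph{A hash with few bad seeds.} We construct a hash for which the
\emph{number} of seeds with noticeable bias does not depend on the seed
length. Each further seed bit then halves the bound on the error.
\item \emph{Unspent pad bits serve as seed bits.} Early blocks get longer
seeds at no cost, which removes the $\log n$ loss of a union bound.
\end{enumerate}

Several ideas are borrowed. The division of the key into a pad and a seed is
from~\cite{KRS}. Choosing among channel samples by their hash values without
changing the distribution is familiar (cf.~\cite{HLA,KRRS,VZ}), and perfect
security is viewed as a coupling problem in~\cite{SdW}. Our hash uses the
condenser of Goodman, Li and Zuckerman~\cite{GLZ}, whose output replaces true
randomness as in Doron et al.~\cite{DMOZ}. It is analyzed by the moment method
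of Raz~\cite{Raz} on a small-bias space~\cite{NN,AGHP}. The third ingredient
resembles block-source extraction~\cite{NZ}. The lower bound adapts the
random-set argument for dispersers~\cite{RT} and the analysis of adversarially
biased coins~\cite{AR,BN}.

We have not optimized the additive constant or the degree of the running time,
and both are large. The stegotext has $O(n)$ symbols when $\delta/b$ is
bounded below and $\epsilon\ge2^{-n}$. For small $\delta/b$ it can be longer
than that of~\cite{KRS}.

\section{Preliminaries}

Logarithms are to base 2, and $\circ$ denotes concatenation. A distribution
has \emph{min-entropy} at least $\delta$ if no outcome has probability above
$2^{-\delta}$. The \emph{statistical distance} $\Delta[X,Y]$ is the maximum of
$|\Pr[X\in E]-\Pr[Y\in E]|$ over events $E$. A random bit has \emph{bias}
$\beta\in[-1,1]$ if it equals $0$ with probability $(1+\beta)/2$.

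\subsection{The channel model}

We use the model of~\cite{AH,KRS}. A \emph{channel} is a family
$\{C_h\}_{h\in\Sigma^*}$ of distributions on $\Sigma=\bits^b$. It has
min-entropy $\delta$ if every $C_h$ has min-entropy at least $\delta$. We
always write $g=b-\delta$. The distribution of the next $\pi$ symbols after
history $h$ is $C_h^\pi$. Alice has an oracle that returns independent samples
of $C_h$ for any $h$ she names, so she can also sample $C_h^\pi$ repeatedly.

\subsection{One-time stegosystem}

\begin{definition}
A \emph{one-time stegosystem} for $n$-bit messages is a triple of randomized
algorithms $(SK,SE,SD)$. The algorithm $SK$ outputs a key $\kappa\in\bits^k$.
Given $\kappa$, a message $m\in\bits^n$, a history $h$ and the oracle, $SE$
outputs a stegotext in $\Sigma^\lambda$. Given $\kappa$ and a string in
$\Sigma^\lambda$, $SD$ outputs a message. The lengths $k$ and $\lambda$ are
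fixed by the parameters of the system.
\end{definition}

\begin{definition}
The system is \emph{$(\epsilon,\delta)$-correct} if, for all channels of
min-entropy $\delta$ and all $m$ and $h$,
\[
 \Pr[SD(\kappa,SE(\kappa,m,h))\ne m]\le\epsilon .
\]
It is \emph{$(\epsilon,\delta)$-secure} if, under the same quantifiers,
$\Delta[SE(\kappa,m,h),C_h^\lambda]\le2\epsilon$. In both cases $\kappa$ is
drawn by $SK$. \emph{Perfect} security is $(0,\delta)$-security.
\end{definition}

The factor 2 makes this agree with the game in~\cite{KRS}, where an unbounded
warden chooses $m$ and $h$ and has advantage equal to half the statistical
distance. Our algorithms use fair coins, and their time bounds hold in the
worst case.

\subsection{Condensers and hashing}

We use the following result, which is Theorem~1 of~\cite{GLZ} with
$\alpha=1/2$. In the terminology of that paper, $C_h^\tau$ is a
Chor--Goldreich source~\cite{CG}.

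\begin{theorem}[\cite{GLZ}]\label{thm:glz}
There is an integer constant $c_0\ge1$ with the following property. Put
$G=\lceil c_0(b/\delta)^{c_0}\rceil$. For all $b,\delta,\tau$ and $0<\rho<1$
there is a polynomial-time computable map
$\Cond:\Sigma^\tau\to\bits^{k'+g'}$, with $k'\ge\tau\delta/2$ and
$g'\le G(g+\log(1/\rho))$, such that for every channel of min-entropy $\delta$
and every $h$, $\Cond(C_h^\tau)$ is within statistical distance $\rho$ of a
distribution with min-entropy at least $k'$.
\end{theorem}

The bound on $g'$ does not grow with $\tau$. We exploit this to build the
following hash function. The proof is in Appendix~\ref{app:hash}.

\begin{lemma}\label{lem:hash}
There is an integer constant $c_1\ge1$ with the following property. Let
$b\ge\delta\ge1$ and $D,w\ge1$ be integers, and let $\eta\le1$ be a power of
two. There are a length
\[
 \pi=O\Bigl(\frac{G\,(b+w+\log(1/\eta))+\log D}{\delta}\Bigr)
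\]
and a map $H:\bits^D\times\Sigma^\pi\to\bits^{2w}$, computable in time
polynomial in $b,D,w$ and $\log(1/\eta)$, such that for every channel of
min-entropy $\delta$ and every $h$, all but at most
$c_1(g+1)2^{10w}\eta^{-4}$ seeds $\sigma\in\bits^D$ satisfy
\begin{equation}\label{eq:good}
 \Bigl|\,2^{2w}\Pr_{c\gets C_h^\pi}[H(\sigma,c)=z]-1\Bigr|\le\eta/2
 \qquad\text{for all }z\in\bits^{2w}.
\end{equation}
\end{lemma}

\subsection{Exact selection}\label{sec:sel}

The procedure $\Sel$ takes the place of rejection sampling. Let $Q=2^w$.
Suppose that candidates $j=1,\dots,L$ carry labels
$(x_j,y_j)\in\bits^w\times\bits^w$. Alice holds a bit $u$ and a target
$a\in\bits^w$. She wants an index $j$ that \emph{matches}, meaning that
$x_j=a$ if $u=0$ and $y_j=a$ if $u=1$. She is also given a function
$\beta:\bits^w\to(-1,1)$, which will be the bias of $u$ given $a$.

With $\E_x$ and $\E_y$ denoting uniform averages, put
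\begin{gather*}
 \phi(x,y)=\frac{Q^2}{L}\,\bigl|\{j:(x_j,y_j)=(x,y)\}\bigr|,\\
 \phi_1(x)=\E_y\,\phi(x,y),\qquad \phi_2(y)=\E_x\,\phi(x,y),\qquad
 \bar\beta=\E_x\,\beta(x).
\end{gather*}
The list is \emph{$\eta$-balanced} if $|\phi(x,y)-1|\le\eta$ for all $x,y$. On
an $\eta$-balanced list, $\Sel$ sets
\begin{equation}\label{eq:gamma}
 \gamma(x,y)=\frac{\beta(x)+\beta(y)-\bar\beta-\phi_1(x)+\phi_2(y)}{\phi(x,y)},
 \qquad \gamma_j=\gamma(x_j,y_j),
\end{equation}
and outputs each matching index $j$ with probability
\begin{equation}\label{eq:select}
 \frac QL\cdot\frac{1+\gamma_j}{1+\beta(a)}\quad\text{if }u=0,
 \qquad\qquad
 \frac QL\cdot\frac{1-\gamma_j}{1-\beta(a)}\quad\text{if }u=1.
\end{equation}
In \emph{blind mode}, $\Sel$ instead outputs a uniform index and sets every
$\gamma_j=\bar\beta$. It uses blind mode whenever the list is not
$\eta$-balanced.

\begin{lemma}\label{lem:sel}
Fix the list and the mode. Let $|\beta|\le\theta$ everywhere. Put
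$\theta'=\theta+3\eta$ if $\beta$ is constant and $\theta'=3\theta+3\eta$
otherwise, and assume $\theta'<1$. Then $\Sel$ is well defined and every
$|\gamma_j|\le\theta'$. If $a$ is uniform and $u$ has bias $\beta(a)$ given
$a$, then the output $j$ is uniform, and $u$ has bias $\gamma_j$ given $j$.
\end{lemma}

\begin{proof}
In blind mode $j$ is independent of $u$, whose bias is $\bar\beta$, so the
claims hold. Otherwise the numerator in~\eqref{eq:gamma} has absolute value at
most $\theta'-\eta$. Hence $|\gamma|\le(\theta'-\eta)/(1-\eta)\le\theta'$, and
the numbers in~\eqref{eq:select} are positive. Since $\phi_1$ and $\phi_2$ have
mean 1,
\begin{align*}
 \E_y\bigl[\phi(a,y)(1+\gamma(a,y))\bigr]&=1+\beta(a),\\
 \E_x\bigl[\phi(x,a)(1-\gamma(x,a))\bigr]&=1-\beta(a).
\end{align*}
The label $(x,y)$ occurs $L\phi(x,y)/Q^2$ times, so these identities say that
the numbers in~\eqref{eq:select} sum to 1 over the matching indices. Finally,
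\[
 \Pr[j,\ u=0]
 =\frac{1+\beta(x_j)}{2Q}\cdot\frac QL\cdot\frac{1+\gamma_j}{1+\beta(x_j)}
 =\frac{1+\gamma_j}{2L},
\]
and in the same way $\Pr[j,\ u=1]=(1-\gamma_j)/(2L)$. \qed
\end{proof}

\section{The construction}

Fix $n\ge1$, $b\ge\delta\ge1$ and $0<\epsilon\le1/2$. We round $\delta$ down
to an integer and $\epsilon$ down to a power of two. This changes each of
$g+1$, $b/\delta$ and $1/\epsilon$ by a factor of at most 2.

\subsection{A one-time stegosystem}\label{sec:system}

Let $\nu=\lceil\log(n+1)\rceil$ and $J=4\nu$. The system has the following
components.

\begin{description}
\item[Blocks.] The message is cut into blocks $m_1,\dots,m_\ell$. Block $i$
has length $w_i=16$ for $i\le J$ and $w_i=\nu$ for $i>J$, except that block
$\ell$ may be shorter. (For short messages $\ell\le J$.) The blocks are sent in
the order $\ell,\ell-1,\dots,1$, and \emph{round $i$} is the round that sends
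$m_i$.

\item[Key.] The key is a uniform triple $(s,u,p)$. Here $u$ is a bit,
$p\in\bits^n$ is a pad cut into blocks $p_i$ of length $w_i$, and $s$ has
\[
 d=\lceil\log(c_1(g+1)/\epsilon)\rceil+177
\]
bits. We write $v_i=p_1\circ\dots\circ p_{\min(i,J)}$, with $v_0$ empty.

\item[Hash functions.] Round $i$ uses the seed $s\circ v_{i-1}$, of length
$D_i=d+16\min(i-1,J)$. Its tolerance is
\[
 \eta_i=8^{-i}\quad(i\le J),\qquad \eta_i=8^{-J}2^{-\nu}\quad(i>J).
\]
Let $H_i$ and $\pi_i$ be given by Lemma~\ref{lem:hash} for $D_i,w_i,\eta_i$. We
read a value of $H_i$ as a pair of $w_i$-bit labels.

\item[Candidates.] Let $Q_i=2^{w_i}$. The number $L_i$ of candidates is the
least power of two with
$2Q_i^2\exp(-L_i\eta_i^2/(2Q_i^4))\le\epsilon/(4n)$.
\end{description}

Before round $i$, Alice holds a table $\beta_i$ with one entry for each
possible value of $v_i$. It records the bias that $u$ would have if $v_i$ took
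that value. For each possible value $v$ of $v_{i-1}$ she defines a function on
$\bits^{w_i}$ by
\begin{equation}\label{eq:betav}
 \beta^v(a)=
 \begin{cases}
  \beta_i\bigl(v\circ(a\oplus m_i)\bigr)&\text{if }i\le J,\\
  \beta_i(v)&\text{if }i>J.
 \end{cases}
\end{equation}
Figure~\ref{fig:system} gives the algorithms.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Procedure $SE$.} Input: key $(s,u,p)$, message $m$, history $h$.

Set $\beta_\ell\equiv0$. For $i=\ell$ down to $1$:
\begin{enumerate}
\item Draw $c^1,\dots,c^{L_i}$ independently from $C_h^{\pi_i}$.
\item For every possible value $v$ of $v_{i-1}$, set up an instance of $\Sel$
with labels $H_i(s\circ v,c^j)$, function $\beta^v$ and tolerance $\eta_i$.
Denote its numbers $\gamma_j$ by $\gamma_j^v$.
\item Run the instance of the true $v_{i-1}$ on $u$ and $a=p_i\oplus m_i$,
obtaining $j$.
\item Set $c_i=c^j$, $h\gets h\circ c_i$, and $\beta_{i-1}(v)=\gamma_j^v$ for
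every $v$.
\end{enumerate}
Output $c_\ell\circ\dots\circ c_1$.

\medskip\hrule\medskip
\textbf{Procedure $SD$.} Input: key $(s,u,p)$, stegotext
$c_\ell\circ\dots\circ c_1$.

For each $i$, compute $(x,y)=H_i(s\circ v_{i-1},c_i)$. Set $m_i=p_i\oplus x$
if $u=0$, and $m_i=p_i\oplus y$ if $u=1$. Output $m_1\circ\dots\circ m_\ell$.
\end{minipage}}
\caption{Embedding and extraction.}\label{fig:system}
\end{figure}

\paragraph{Fair coins.}
Step 3 calls for rational probabilities, which Alice realizes as follows. Let
$Z$ be the product of the denominators of all selection probabilities of the
round, over \emph{all} possible $v,u,a,j$. She draws a uniform integer $U$
from $[0,Z^*)$, where $Z^*$ is the least power of two with
$Z^*\ge4nZ/\epsilon$. If $U<Z\lfloor Z^*/Z\rfloor$, then $U\bmod Z$ is uniform,
and she uses it to sample $j$ exactly. Otherwise the round is \emph{void}: all
its instances are put in blind mode, and $j$ is drawn with $\log L_i$ fresh
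coins. A round is void with probability at most $\epsilon/(4n)$, and this
decision does not consult $u$ or $p$.

\subsection{Security}

\begin{theorem}\label{thm:sec}
For every channel, history $h$ and message $m$, and every fixed value of $s$,
the output of $SE$ is distributed exactly as $C_h^\lambda$, where
$\lambda=\sum_i\pi_i$.
\end{theorem}

\begin{proof}
Put $\theta_\ell=0$. Let $\theta_{i-1}=\theta_i+3\eta_i$ for $i>J$, and
$\theta_{i-1}=3\theta_i+3\eta_i$ for $i\le J$. Since $\ell\le2^\nu$ and
$J\ge4$, every $\theta_i$ is at most
\[
 \theta_0\le\sum_{i\ge1}(3/8)^i+3^J\cdot3\cdot8^{-J}
 \le\frac35+3\Bigl(\frac38\Bigr)^4<1 .
\]
Fix the channel, $h$, $m$ and $s$. Let $V_i$ be the record of rounds
$\ell,\dots,i+1$: their candidates, which of them were void, and the indices
selected. We prove the following by downward induction on $i$.
\begin{enumerate}
\item[(a)] The table $\beta_i$ is determined by $V_i$, and
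$|\beta_i|\le\theta_i$.
\item[(b)] Given $V_i$, the tuple $(p_1,\dots,p_i)$ is uniform.
\item[(c)] Given $V_i$ and $p_1,\dots,p_i$, the bit $u$ has bias
$\beta_i(v_i)$.
\end{enumerate}
For $i=\ell$ the record is empty and the key is uniform, so all three hold.

Assume them for some $i\ge1$, and condition on $V_i$. The candidates of round
$i$, and whether it is void, depend only on $V_i$ and fresh randomness. We may
therefore condition on them without affecting (b) or (c). Condition also on
$p_1,\dots,p_{i-1}$. This fixes $v=v_{i-1}$, and with it the labels and the
mode of the instance that Alice runs. By (b), the target $a=p_i\oplus m_i$ is
uniform. By (c) and~\eqref{eq:betav}, $u$ has bias $\beta^v(a)$ given $a$. The
function $\beta^v$ is constant when $i>J$.

Lemma~\ref{lem:sel} now shows that $j$ is uniform, that $u$ has bias
$\gamma^v_j=\beta_{i-1}(v)$ given $j$, and that
$|\gamma^v_j|\le\theta_{i-1}$. As $v$ was arbitrary, this proves (a) and (c)
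for $i-1$. The distribution of $j$ is the same for all values of
$p_1,\dots,p_{i-1}$, so these remain uniform given $j$. This proves (b).

The distribution of $j$ is also the same for all lists of candidates. Given
$V_i$, the block $c_i$ is thus an independently chosen member of a list of
samples from $C_{h'}^{\pi_i}$, where $h'=h\circ c_\ell\circ\dots\circ c_{i+1}$.
So $c_i$ has distribution $C_{h'}^{\pi_i}$ given $V_i$, and hence given the
earlier blocks. The theorem follows by the chain rule. \qed
\end{proof}

\subsection{Correctness}

\begin{theorem}\label{thm:cor}
The stegosystem of Section~\ref{sec:system} is $(\epsilon,\delta)$-correct.
\end{theorem}

\begin{proof}
Suppose that round $i$ is not void and that its list is $\eta_i$-balanced under
the true seed $\sigma_i=s\circ v_{i-1}$. Then $\Sel$ returns a matching index,
and Bob recovers $m_i$. We bound the probability that some round is not of
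this kind.

Let $h'$ be the history before round $i$. By Theorem~\ref{thm:sec}, $h'$ is
independent of $s$. By (b) in its proof, $v_{i-1}$ is uniform given $s$ and
$h'$. Hence $\sigma_i$ is uniform given $h'$. By Lemma~\ref{lem:hash}, it
violates~\eqref{eq:good} at $h'$ with probability at most
\[
 c_1(g+1)\,2^{10w_i}\eta_i^{-4}\,2^{-D_i}\le c_1(g+1)2^{-d}\cdot
 \begin{cases}
  2^{176-4i}&\text{if }i\le J,\\
  2^{14\nu-4J}=2^{-2\nu}&\text{if }i>J.
 \end{cases}
\]
There are at most $n\le2^\nu$ rounds, so these probabilities sum to at most
$c_1(g+1)2^{176-d}\le\epsilon/2$.

Given $h'$ and a seed satisfying~\eqref{eq:good}, the candidates are
independent samples from $C_{h'}^{\pi_i}$. The list is $\eta_i$-balanced unless
the frequency of one of the $Q_i^2$ label pairs differs from its probability by
more than $\eta_i/(2Q_i^2)$. By Hoeffding's inequality and the choice of $L_i$,
this has probability at most $\epsilon/(4n)$. Unbalanced lists therefore add at
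most $\epsilon/4$ in total. Void rounds add at most another $\epsilon/4$. \qed
\end{proof}

\subsection{Putting it all together}

\subsubsection{Running time.}
The numbers $Q_i$ and $1/\eta_i$, and the table size (at most $2^{16J}$), are
polynomial in $n$. So $L_i$ is polynomial in $n$ and $\log(1/\epsilon)$. If the
entries of $\beta_i$ are integer multiples of $1/Z'$, then
by~\eqref{eq:gamma} those of $\beta_{i-1}$ are integer multiples of
$1/(Z'Q_i^3L_i!)$, and the same is true in blind mode. All rationals that
occur, and the integers $Z$, thus have polynomially many bits.

\subsubsection{Stegotext length.}
There are $\ell\le J+\lceil n/\nu\rceil=O(n/\nu)$ rounds, and in each of them
$w_i+\log(1/\eta_i)=O(\nu)$. If $\epsilon\ge2^{-n}$, then
$\log D_i=O(\nu+b)$. Lemma~\ref{lem:hash} then gives
\[
 \lambda=O\Bigl(\frac n\nu\cdot\frac{G(b+\nu)}{\delta}\Bigr)
 =O\Bigl(\frac{Gb}{\delta}\cdot\frac{n}{\min\{\delta,\nu\}}\Bigr).
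\]

\subsubsection{Randomness efficiency.}
The key has $n+1+d$ bits. With Theorems~\ref{thm:sec} and~\ref{thm:cor}, this
proves the main result.

\begin{theorem}\label{thm:main}
For all $n\ge1$, $b\ge\delta\ge1$ and $0<\epsilon\le1/2$, the stegosystem of
Section~\ref{sec:system} is perfectly secure and $(\epsilon,\delta)$-correct,
and runs in time polynomial in $n$, $b$ and $\log(1/\epsilon)$. Its key length
is
\[
 k=n+\log(1/\epsilon)+\log(b-\delta+1)+O(1).
\]
If $\epsilon\ge2^{-n}$, its stegotext has at most
$(2b/\delta)^{O(1)}\,n/\min\{\delta,\log(n+1)\}$ symbols. All implied constants
are absolute.
\end{theorem}

For $0<\delta<1$, treat $\lceil1/\delta\rceil$ consecutive symbols as one. The
key then has at most $n+\log(1/\epsilon)+\log(b/\delta)+O(1)$ bits, and the
time is also polynomial in $1/\delta$.

\section{A lower bound on the key length}

In this section the algorithms may use unbounded time, $SE$ may know the whole
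channel, and the key may have any distribution on $\bits^k$. The length
$\lambda$ is fixed but arbitrary. We start from the empty history and write
$C^\lambda(E)$ for the probability that the first $\lambda$ symbols form a
string in $E$. Channels are taken to be uniform at histories where we do not
define them.

\begin{lemma}\label{lem:power}
Let $0<\delta\le b$ and $A=2^g$. If $E\subseteq\Sigma^\lambda$ has density $p$,
then some channel of min-entropy $\delta$ has $C^\lambda(E)\le p^A$.
\end{lemma}

\begin{proof}
We use induction on $\lambda$. For $\lambda=0$ we have $p\in\{0,1\}$ and the
claim is trivial. For $\lambda\ge1$ and $a\in\Sigma$, let $p_a$ be the density
of $\{c:a\circ c\in E\}$, so that $p$ is the mean of the $p_a$. Go through the
symbols in increasing order of $p_a$, giving each the probability
$w_a=2^{-\delta}=A/|\Sigma|$ until the total reaches 1. The last symbol used
may receive less. After the first symbol $a$, continue with the channel given
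by induction. Then $C^\lambda(E)\le\sum_aw_ap_a^A$.

Let $\theta$ be the largest $p_a$ with $w_a>0$. If $\theta=0$ we are done.
Otherwise put $z=\sum_aw_a(1-p_a/\theta)\in[0,1]$. Every symbol with
$p_a<\theta$ has $w_a=A/|\Sigma|$, so
\[
 p\ge\frac1{|\Sigma|}\sum_a\min\{p_a,\theta\}=\theta\,(1-z/A).
\]
Since $A\ge1$, Bernoulli's inequality gives
\[
 \sum_aw_ap_a^A\le\theta^A\sum_aw_a\frac{p_a}{\theta}=\theta^A(1-z)
 \le\theta^A(1-z/A)^A\le p^A,
\]
as required. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $\delta>0$, $g=b-\delta\ge1$ and $0<\epsilon\le2^{-6}$. Every
one-time stegosystem with fixed-length stegotexts that is
$(\epsilon,\delta)$-correct and $(\epsilon,\delta)$-secure has
\[
 k\ge n+(1-2^{-g})\log(1/\epsilon)-4 .
\]
If moreover $g\ge2\log\log(1/\epsilon)$, then
\[
 k\ge n+\log(1/\epsilon)+\log g-7 .
\]
\end{theorem}

\begin{proof}
Let $\mu$ be the distribution of the key, $M=2^k$ and $A=2^g$. Say that
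$\kappa$ \emph{reads $c$ as $m$} if $\Pr[SD(\kappa,c)=m]>1/2$. This holds for
at most one $m$. For a set $T$ of keys, let $E_m(T)$ be the set of
$c\in\Sigma^\lambda$ that some key in $T$ reads as $m$. By correctness, the
true key reads the stegotext of $m$ as $m$ with probability at least
$1-2\epsilon$. Together with security, this gives
\begin{equation}\label{eq:hall}
 \mu(T)\le C^\lambda(E_m(T))+4\epsilon
\end{equation}
for all $T$, all $m$ and all channels of min-entropy $\delta$.

We first show that $\epsilon M\ge1/4$, by a colouring argument in the style
of~\cite{CG}. Take $\kappa$ with $\mu(\kappa)\ge1/M$. Colour
$c\in\Sigma^\lambda$ red if $\kappa$ reads it as $0^n$, and blue otherwise.
Working backwards, give each shorter string a colour shared by at least half
of its one-symbol extensions. The channel that chooses uniformly among the
extensions of the current colour has min-entropy $b-1\ge\delta$, and all its
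outputs have one colour. So $C^\lambda(E_m(\{\kappa\}))=0$ for $m=0^n$ or for
$m=1^n$, and~\eqref{eq:hall} gives $1/M\le4\epsilon$.

Next choose a list $\kappa_1,\dots,\kappa_M$ in which each key $\kappa$ occurs
at most $2M\mu(\kappa)$ times. This is possible because
$\sum_\kappa\lfloor2M\mu(\kappa)\rfloor\ge M$. Let $N_m(c)$ be the number of
indices $i$ such that $\kappa_i$ reads $c$ as $m$. Since $\sum_mN_m(c)\le M$,
we can fix $m$ with $\E_c\,N_m(c)\le M2^{-n}$ for uniform $c$. Put
$r=\lceil10\epsilon M\rceil$. Then $r\le14\epsilon M\le M/4$.

For an $r$-element set $I$ of indices, let $T_I=\{\kappa_i:i\in I\}$, and let
$p_I$ be the density of $E_m(T_I)$. We have
$\mu(T_I)\ge r/(2M)\ge5\epsilon$. Applying~\eqref{eq:hall} to the channel of
Lemma~\ref{lem:power} yields
\begin{equation}\label{eq:pI}
 p_I\ge\epsilon^{1/A}\qquad\text{for every }I.
\end{equation}
Now let $I$ be uniform. A union bound gives
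\[
 \epsilon^{1/A}\le\E_I\,p_I\le\E_c\frac{rN_m(c)}{M}\le r2^{-n}
 \le14\,\epsilon\,2^{k-n},
\]
which proves the first claim.

For the second, draw the elements of $I$ one at a time. At least $3M/4$
indices remain at each draw. So $I$ misses a given set of $N$ indices with
probability at least $\max\{0,1-4N/(3M)\}^r$, which is convex and nonincreasing
in $N$. By Jensen's inequality, and since $1-x\ge2^{-3x}$ on $[0,2/3]$,
\[
 1-\E_I\,p_I\ge\Bigl(1-\frac43\,2^{-n}\Bigr)^r\ge2^{-4r2^{-n}} .
\]
On the other hand, \eqref{eq:pI} and the hypothesis on $g$ give
\[
 1-p_I\le1-\epsilon^{1/A}\le\frac{\ln(1/\epsilon)}{A}\le2^{-g/2}.
\]
Thus $g/2\le4r2^{-n}\le56\,\epsilon\,2^{k-n}$, and so
$2^{k-n}\ge g/(112\,\epsilon)$. \qed
\end{proof}

\begin{corollary}
Let $\delta\ge1$, $0<\epsilon\le2^{-6}$ and
$b-\delta\ge2\log\log(1/\epsilon)$. The least key length of an
$(\epsilon,\delta)$-correct, $(\epsilon,\delta)$-secure one-time stegosystem
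with fixed-length stegotexts is
\[
 n+\log(1/\epsilon)+\log(b-\delta)\pm O(1).
\]
The same holds if perfect security and polynomial time are required.
\end{corollary}

\section{A stegosystem for many messages}

Theorem~\ref{thm:sec} holds for each value of $s$. The seed may therefore be
published, leaving $n+1$ private bits. As in~\cite{KRS}, the channel and the
initial history should not depend on a published seed, although here only
correctness requires this. For $\epsilon=2^{-n}$ the public part has
$n+\log(g+1)+O(1)$ bits, against $O(n\log n\log^2(bn/\delta))$ in~\cite{KRS}.
The seed can also be reused.

\begin{corollary}
With the parameters of Theorem~\ref{thm:main}, send any number of $n$-bit
messages in succession, using one seed $s$ and $n+1$ fresh key bits $(u,p)$ for
each. A message may depend on the earlier stegotexts. Then the whole transcript
has exactly the channel distribution, and each message is decoded with error at
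most $\epsilon$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sec} to each message in turn. For every $s$, the
transcript follows the channel, so it is independent of $s$. Given the
transcript before a message, the key for that message is therefore uniform, and
Theorem~\ref{thm:cor} applies. \qed
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:hash}}\label{app:hash}

The first part of the covertext is condensed into the description of a
function, and that function is applied to the seed and the remaining $t$
symbols. The gap of the condenser can be much larger than $g$. The last $t$
symbols let us spread this loss over the $2^t$ leaves of a tree.

\paragraph{Parameters.}
Put
\[
 \xi=2w+3+\log(1/\eta),\qquad \rho=2^{-\xi},\qquad \Gamma=G(g+\xi).
\]
Let $t=0$ if $\delta\ge b/2$, and $t=\lceil\log G\rceil$ otherwise. Let $q$ be
the least even integer with
\begin{equation}\label{eq:q}
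 q\xi\ge b(2^{t+1}-2)+\Gamma+\xi+1,
\end{equation}
and put
\[
 R=\lceil q\,2^{-t}\rho^{-4}\rceil,\qquad e=D+tb,\qquad
 f=2q\xi+\lceil\log(qe)\rceil .
\]
We have $q\le b(2^{t+1}-2)+G(g+1)+4$. If $\delta\ge b/2$, then $t=0$ and
$G=O(1)$. If $\delta<b/2$, then $2^t\ge G$ and $b<2g$. In both cases
$q2^{-t}=O(g+1)$, so
\begin{equation}\label{eq:R}
 R=O\bigl((g+1)\rho^{-4}\bigr).
\end{equation}
Since $2^t\le2G$, we also have $f=O(G(b+\xi)+\log D)$.

\paragraph{The function.}
Identify $\bits^e$ and $\bits^f$ with $\F_{2^e}$ and $\F_{2^f}$ by
$\F_2$-linear maps. These fields can be constructed in deterministic
polynomial time~\cite{Sho}. For $x\in\F_{2^e}$, let $P_x$ be the polynomial
over $\F_2$, of degree less than $qe$, whose coefficient string is the
concatenation of $1,x,x^2,\dots,x^{q-1}$. Vandermonde matrices are
nonsingular, so the sum of $P_x$ over any nonempty set of at most $q$ elements
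$x$ is nonzero. For $Y=(\alpha,\omega)\in\F_{2^f}^2$, let $F_Y(x)$ be the first
$2w$ bits of $\omega P_x(\alpha)$. (Note that $f\ge2w$.)

Take $\Cond$ from Theorem~\ref{thm:glz} with $\tau=\lceil4f/\delta\rceil$ and
error $\rho$, and keep the first $2f$ bits of its output. The preimage of a set
under truncation has the same density as the set. Hence every
$\mathcal B\subseteq\F_{2^f}^2$ satisfies
\begin{equation}\label{eq:cond}
 \Pr[\Cond(C_h^\tau)\in\mathcal B]\le2^\Gamma\,|\mathcal B|\,2^{-2f}+\rho .
\end{equation}
Let $\pi=\tau+t$. For $c'\in\Sigma^\tau$ and $c''\in\Sigma^t$, define
\[
 H(\sigma,c'\circ c'')=F_{\Cond(c')}(\sigma\circ c'').
\]
This is computable in polynomial time. Since $t\le G\le Gb/\delta$, the length
$\pi$ obeys the stated bound.

\paragraph{A single character.}
Fix the channel and $h$. Let $\chi:\bits^{2w}\to\{\pm1\}$ be a nontrivial
character or its negative. We claim that fewer than $R$ seeds have
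$\E\,\chi(H(\sigma,C_h^\pi))>3\rho$. Suppose to the contrary that $T$ is a set
of $R$ such seeds, and put
\[
 \psi_Y(c'')=\frac1R\sum_{\sigma\in T}\chi(F_Y(\sigma\circ c'')).
\]
Call $B\subseteq\Sigma^t$ a \emph{binary tree} if it is the set of leaves of a
depth-$t$ subtree of the prefix tree in which every internal node has exactly
two children. Then $|B|=2^t$, and there are at most $2^{b(2^{t+1}-2)}$ binary
trees. For $t=0$ the only one consists of the empty string. Let $S_B(Y)$ be the
mean of $\psi_Y$ over $B$. It is the mean of $\chi(F_Y(x))$ over $N=R2^t$
distinct points $x$.

Let $Y$ be uniform, and expand $\E\,S_B(Y)^q$ as an average over $q$-tuples
$(x_1,\dots,x_q)$ of these points. As $q$ is even, the sign of $\chi$ cancels.
The term of a tuple is then the expectation of a fixed nontrivial additive
character of $\F_{2^f}$ at $\omega P(\alpha)$, where $P=\sum_iP_{x_i}$.
Averaging over $\omega$ shows that it equals $\Pr_\alpha[P(\alpha)=0]$. If some
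point occurs an odd number of times in the tuple, then $P\ne0$, and the term
is at most $qe2^{-f}\le\rho^{2q}$. In every other tuple the positions can be
paired so that paired entries agree. There are at most
$(q-1)!!\,N^{q/2}\le(qN)^{q/2}$ such tuples. Since $N\ge q\rho^{-4}$,
\[
 \E\,S_B(Y)^q\le(q/N)^{q/2}+\rho^{2q}\le2\rho^{2q}.
\]
By Markov's inequality, $\Pr[S_B(Y)>\rho]\le2\rho^q$.

Let $\mathcal B$ be the set of $Y$ with $S_B(Y)>\rho$ for some binary tree $B$.
By a union bound and~\eqref{eq:q}, its density is at most $\rho\,2^{-\Gamma}$.
So by~\eqref{eq:cond}, $\Cond(c')\in\mathcal B$ with probability at most
$2\rho$.

Fix $c'$ with $Y=\Cond(c')\notin\mathcal B$. Under a distribution with
min-entropy at least 1, the expectation of a function is at most the average of
its two largest values, counted with multiplicity. Apply this at each prefix of
$c''$, from the longest to the shortest. We obtain a binary tree $B$ with
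$\E[\psi_Y(c'')\mid c']\le S_B(Y)\le\rho$. As $\psi_Y\le1$ for all $Y$,
\[
 \frac1R\sum_{\sigma\in T}\E\,\chi(H(\sigma,C_h^\pi))
 =\E\,\psi_{\Cond(c')}(c'')\le\rho+2\rho .
\]
This contradicts the choice of $T$ and proves the claim.

\paragraph{All characters.}
There are fewer than $2^{2w+1}$ choices of $\chi$. By the claim
and~\eqref{eq:R}, all but
\[
 2^{2w+1}R=O\bigl((g+1)2^{10w}\eta^{-4}\bigr)
\]
seeds satisfy $|\E\,\chi(H(\sigma,C_h^\pi))|\le3\rho$ for every nontrivial
character. For such a seed, Fourier inversion bounds the left side
of~\eqref{eq:good} by $2^{2w}\cdot3\rho=3\eta/8\le\eta/2$. \qed

\end{document}
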